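# Not all for one: The exact price of sign restrictions in regression checks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regression check of Lavergne and Patilea averages a univariate kernel statistic over projection directions, and qualitative information may be used to keep only some of them. We determine what this costs. We consider a linear model with $q\ge3$ regressors that have a smooth positive density on a convex body. The retained directions form a finite union of solid convex cones that misses some line, the bandwidth is $o(1/\log n)$, and critical values come from the wild bootstrap. Over bounded alternatives in a Sobolev ball of smoothness $s$ and radius $L$, the restricted test has a sharp detection threshold at $L(2\chi/\log n)^s$. The constant $\chi$ depends only on the support and the directions, and we compute it for every set of sign restrictions when the support is a box. For $s>1$, the loss occurs even if the information is true. Giving the discarded directions a slowly vanishing weight sacrifices no asymptotic power on the ball and, with a small enough bandwidth, yields a polynomial rate. We also show that the statistic is not asymptotically normal under the null hypothesis, contrary to the original claim.

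Keywords: Hypothesis testing, Projection averaging, Separation rates, Sign restrictions.

AMS classification: Primary 62G10; Secondary 62G20, 44A12.

## 1 Introduction

Smoothing-based checks of a parametric regression, such as those of Härdle and Mammen (1993) and Zheng (1996), lose power as regressors are added. A common remedy is to condition on a single index $X'\beta$. Zhu and Li (1998) and Escanciano (2006) average over the direction $\beta$, while Lavergne and Patilea (2008) and Takeishi (2026) select it from the data. Lavergne and Patilea (2006, 2012) integrate Zheng's univariate statistic over a set $B$ of directions. We refer to their 2006 paper as LP. They observe that, with bounded regressors, any $B$ with nonempty interior gives a consistent test. A researcher who believes that some marginal effects share a sign may then discard all directions that violate this belief, and LP's simulations show a gain in power from doing so. Consistency against each fixed alternative says little about uniform power, as stressed by Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002). Balasubramanian, Li and Yuan (2021) and Sang, Lin and Zhu (2026) quantify the gap for tests with a fixed kernel. We know of no such analysis for a test that discards directions.

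Our goal is to find the exact price of the restriction. Let $\delta$ be the departure from the linear model, and assume that the $q\ge3$ regressors have a smooth positive density $f$ on a convex body $D$. With a small enough bandwidth, the test that uses all directions detects bounded departures of Sobolev smoothness $s$ uniformly at rate $n^{-s/(2s+q-1)}$. Now let $B$ be a finite union of solid convex cones that misses some line, and let the bandwidth be $o(1/\log n)$. We prove that the threshold becomes

$$\rho_n=L\left(\frac{2\chi(B,D)}{\log n}\right)^s, \tag{1.1}$$

where $L$ is the radius of the Sobolev ball. Above any multiple of $\rho_n$ larger than one, power tends to one uniformly. At any smaller multiple, there are alternatives against which power tends to the level. When $D$ is the cube $[-R,R]^q$ and $p\ge 2$ coefficients are restricted to share a sign,

$$\chi=\frac{\pi R}{2}\sqrt{\frac{\lfloor p^2/4\rfloor}{p}} . \tag{1.2}$$

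A similar formula covers all boxes and all sign restrictions. We then show that the restricted test is asymptotically dominated by one that only downweights the unwanted directions. These results need the correct null behavior of the statistic, which is not the one stated by LP.

The underlying principle is that the test sees the Fourier transform of $\delta f$ only on the lines through $B$, as in limited-angle tomography. For a disc, Davison (1983) and Louis (1986) showed that this problem has exponentially small singular values. Caro, Dos Santos Ferreira and Ruiz (2014) proved logarithmic stability for the Radon transform with restricted data, and Koch, Rüland and Salo (2021) showed that a logarithmic modulus is unavoidable. The preprint arXiv:2612.32456 studies a related stability problem for the Cramér–Wold theorem. We claim no priority for the logarithmic order. What we add on the analytic side is a sharp constant for every convex support in every dimension, and its value for boxes. The computation uses the functions that diagonalize the finite Hilbert transform, due to Koppelman and Pincus (1959).

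Section 2.1 defines $\chi$ and computes it. Section 2.2 describes the test, Section 2.3 gives its null limit and detection threshold, and Section 2.4 studies downweighting. Section 3 works out examples and shows that the smoothness of $f$ cannot be dropped. The remaining proofs are in the Appendix.

## 2 Methods and results

### 2.1 The blindness exponent

Let $\mathbb S^q$ be the unit sphere of $\mathbb R^q$, with surface measure $d\beta$. Let $D$ be a convex body, that is, a compact convex set with nonempty interior. Throughout, $B$ is the intersection of $\mathbb S^q$ with a finite nonempty union of closed convex cones with nonempty interiors, and

$$\Gamma=\{t\beta: t\in\mathbb R,\ \beta\in B\}\neq\mathbb R^q .$$

We write $\widehat\mu(\xi)=\int e^{-i\xi'x}d\mu(x)$ and $x^\pm=\max(\pm x,0)$. The letter $C$ denotes a positive constant whose value may change.

Call $c\ge0$ *attainable* if there are a constant $A$, numbers $\lambda_j\to\infty$, and complex measures $\mu_j$ on $D$ with total variation at most one, such that

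$$\sup_{\|\xi\|\le\lambda_j}|\widehat\mu_j(\xi)|\ge\lambda_j^{-A}\qquad\text{and}\qquad\sup_{\xi\in\Gamma}|\widehat\mu_j(\xi)|\le e^{-c\lambda_j}.$$

The *blindness exponent* $\chi=\chi(B,D)$ is the supremum of the attainable numbers. It measures how well an oscillation of frequency $\lambda$ can hide from $B$. It increases with $D$, decreases with $\Gamma$, is unchanged when $D$ is translated, and satisfies $\chi(B,rD)=r\chi(B,D)$. An invertible linear change of coordinates multiplies it by a factor bounded away from zero and infinity.

**Lemma 2.1** *Let $q\ge2$.*

*(i) Let $D=\prod_l[-R_l,R_l]$, and let $B$ consist of the directions in the closed orthants whose sign vectors belong to some $\Sigma\subset\{-1,1\}^q$. Then*

$$\chi=\frac\pi2\max_{\|\xi\|=1}d(\xi),\qquad d(\xi)=\min_{\zeta\in\Gamma}\sum_{l=1}^qR_l|\xi_l-\zeta_l| . \tag{2.1}$$

*(ii) For general $B$ and $D$, $0<\chi<\infty$.*

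Thus $\chi$ is $\pi/2$ times the largest weighted $\ell^1$ distance from a unit vector to the retained directions.

**Proof.** (i) Let $d^*$ be the maximum in (2.1). Projecting on each orthant gives

$$d(\xi)=\min_{\kappa\in\Sigma\cup-\Sigma}\ \sum_lR_l(\kappa_l\xi_l)^- .$$

On the complex plane cut along $(-\infty,-1]$ and $[1,\infty)$, define, for real $v$,

$$y=\sqrt{1-z^2},\qquad\varrho(z)=\frac{y^2}{(1+y)^4},\qquad\Psi_v(z)=\varrho(z)\exp(iv\operatorname{artanh}z).$$

Since $\operatorname{Re}y>0$, we have $|1+y|^2\ge\max(1,|z|^2)$. Hence $\varrho$, $\partial_z\varrho$ and $\varrho/y^2$ are all $O((1+|z|^2)^{-1})$. Also $0<\varrho\le1/16$ on $(-1,1)$.

Let $\kappa=\pm1$. In the half-plane $\kappa\operatorname{Im}z>0$, the quantity $\kappa\operatorname{Im}\operatorname{artanh}z$ lies in $(0,\pi/2)$ and tends to $\pi/2$ at the cuts. In this half-plane, therefore,

$$|\Psi_v(z)|+|\partial_z\Psi_v(z)|\le C(1+|v|)\,e^{\pi(\kappa v)^-/2}\,(1+|z|^2)^{-1}.$$

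So $\Psi_v$ and its derivative belong to the Hardy space $H^2$ of the half-plane. The Paley–Wiener theorem and the Cauchy–Schwarz inequality give, for $|x|<1$,

$$\Psi_v(x)=\int_{\kappa t\ge0}e^{itx}p_{v,\kappa}(t)\,dt,\qquad\int|p_{v,\kappa}|\le C(1+|v|)\,e^{\pi(\kappa v)^-/2}. \tag{2.2}$$

Next let $G_v(t)=\int_{-1}^1e^{-itx}\Psi_v(x)\,dx$, so that $|G_v|\le1$. If $\kappa t\ge0$, then $e^{-itz}$ is bounded in the half-plane $\kappa\operatorname{Im}z<0$. By Cauchy's theorem, $-G_v(t)$ is the integral over the cuts approached from that side, where $|\Psi_v|=|\varrho|e^{\pi\kappa v/2}$. Hence

$$|G_v(t)|\le Ce^{-\pi(\kappa v)^-/2}\qquad\text{for }\kappa t\ge0. \tag{2.3}$$

Finally, take a Schwartz function $\psi$ with $\int\psi=1$ and $\widehat\psi$ supported in $[-1,1]$, and set $b=|v|^{1/2}$. By the substitution $x=u/b$ and dominated convergence,

$$\frac1{2\pi}\int\widehat\psi(t/b)\,G_v(v-t)\,dt=\int_{-1}^1\Psi_v(x)e^{-ivx}\,b\psi(bx)\,dx\to\varrho(0)>0$$

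as $|v|\to\infty$. Thus, for large $|v|$,

$$\sup_{|t-v|\le|v|^{1/2}}|G_v(t)|\ge C^{-1}|v|^{-1/2}. \tag{2.4}$$

*Lower bound.* Let $\xi^0$ be a unit vector with $d(\xi^0)=d^*$, and put $v_l=\lambda R_l\xi^0_l$. The function $\prod_lG_{v_l}(R_l\xi_l)$ is the transform of a measure on $D$ with total variation at most one. By (2.3), its modulus is at most $Ce^{-\pi\lambda d^*/2}$ on $\Gamma$. By (2.4) and $G_0(0)>0$, its modulus is at least $C^{-1}\lambda^{-q/2}$ at a point within $O(\sqrt\lambda)$ of $\lambda\xi^0$. Every $c<\pi d^*/2$ is thus attainable.

*Upper bound.* Fix $r<1$ and $c>\pi d^*/2$. Let $\mu$ be a measure on $rD$ with total variation at most one and $|\widehat\mu|\le e^{-c\lambda}$ on $\Gamma$. Define

$$J(v)=\int\prod_l\Psi_{v_l}(x_l/R_l)\,d\mu(x),$$

so that $|J|\le1$. Apply (2.2) in each coordinate, with the best $\kappa\in\Sigma\cup-\Sigma$. This expresses $J(v)$ through values of $\widehat\mu$ on $\Gamma$, and gives

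$$|J(v)|\le C(1+\|v\|)^q\exp\{\pi d^*\|\zeta\|/2-c\lambda\},\qquad\zeta_l=v_l/R_l. \tag{2.5}$$

Let $\vartheta\in C_c^\infty(\mathbb R)$ equal one on $[-\operatorname{artanh}r,\operatorname{artanh}r]$. Fourier inversion in the variable $u=\operatorname{artanh}x$ yields, for $|x|\le r$,

$$e^{-itx}=\int b_t(v)\Psi_v(x)\,dv,\qquad b_t(v)=\frac1{2\pi}\int e^{-i(vu+t\tanh u)}\frac{\vartheta(u)}{\varrho(\tanh u)}\,du .$$

We always have $|b_t|\le C$. Fix $\eta>0$. If $|t|\le R_l\lambda$ and $|v|\ge|t|+\eta\lambda$, the derivative of the phase has modulus at least $|v|-|t|\ge C^{-1}|v|$. Repeated integration by parts then gives $b_t(v)=O(|v|^{-A})$ for every $A$.

Now let $\|\xi\|\le\lambda$ and write

$$\widehat\mu(\xi)=\int J(v)\prod_lb_{R_l\xi_l}(v_l)\,dv .$$

On the region where $|v_l|\le R_l|\xi_l|+\eta\lambda$ for all $l$, we have $\|\zeta\|\le(1+C\eta)\lambda$. For small $\eta$, this region contributes an exponentially small amount by (2.5). Its complement contributes $O(\lambda^{-A})$ for every $A$. So $c$ is not attainable for $rD$, and $r\chi\le\pi d^*/2$. Let $r\to1$.

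(ii) In suitable linear coordinates, $\Gamma$ contains two opposite orthants. In other coordinates, it avoids the interiors of two opposite orthants, and so lies in the union of the remaining closed ones. Up to translation, $D$ lies between two boxes in either system. Part (i) and monotonicity give the result. ■

### 2.2 The test

Let $(Y_i,X_i)$, $i=1,\dots,n$, be a random sample from

$$Y=Z'\theta_0+\delta(X)+\varepsilon,\qquad Z=(1,X')',\qquad\mathbb E[Z\delta(X)]=0 .$$

The null hypothesis is $H_0:\delta=0$. Let $\widehat\theta$ be the least-squares estimator and $\widehat U_i$ the residuals. For a weight function $a:\mathbb S^q\to[0,1]$, define

$$T_n(a)=\frac1{n-1}\sum_{i\ne j}\widehat U_i\widehat U_j\,k_h^a(X_i-X_j),\qquad k_h^a(u)=\int_{\mathbb S^q}a(\beta)\,\frac1hK\!\left(\frac{u'\beta}h\right)d\beta .$$

In LP's notation, $T_n(\mathbb I_B)=nI_n(B)$. The corresponding population quantity is

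$$Q_h(\delta;a)=\mathbb E[\delta(X_1)\delta(X_2)k_h^a(X_1-X_2)]=\frac1{2\pi}\int_{\mathbb S^q}a(\beta)\int_{\mathbb R}|\widehat{\delta f}(t\beta)|^2\,\widehat K(ht)\,dt\,d\beta. \tag{2.6}$$

The last expression also defines $Q_0$, and $Q_0(\delta;\mathbb I_B)$ is LP's criterion. We use the weights

$$a_n=\mathbb I_B+\tau_n\mathbb I_{\mathbb S^q\setminus B},\qquad\tau_n\to\tau\in[0,1]. \tag{2.7}$$

The choice $\tau_n=0$ gives the restricted test, and $\tau_n=1$ the unrestricted one.

We calibrate the unstudentized statistic by the wild bootstrap. Let $\omega_i$ be i.i.d. and independent of the data, with mean zero, variance one and finite fourth moment. Recompute the statistic from $Y_i^*=Z_i'\widehat\theta+\omega_i\widehat U_i$, and let $\widehat c_n$ be the conditional $(1-\alpha)$-quantile of the result $T_n^*$. The test rejects when $T_n(a_n)>\widehat c_n$. Its rejection probability is denoted by $\pi_n(\delta;\tau_n)$.

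### 2.3 Asymptotic analysis

The law of $(\varepsilon,X)$, the dimension and the set $B$ do not change with $n$.

**Assumption D** *(a) $\mathbb E(\varepsilon\mid X)=0$, and $\sigma^2(x)=\mathbb E(\varepsilon^2\mid X=x)$ is bounded away from zero and infinity. (b) $q\ge3$, and $X$ has a bounded density $f$ that vanishes outside the convex body $D$. (c) On $D$, $f$ coincides with a positive $C^\infty$ function on $\mathbb R^q$.*

**Assumption K** *(a) $K$ is a continuous symmetric density with $\widehat K\ge0$. (b) $h\log n\to0$.*

The triangular and normal kernels qualify. The bandwidth may tend to zero arbitrarily fast.

**Theorem 2.2** *Under Assumptions D(a,b) and K, with weights (2.7):*

*(i) Under $H_0$, $T_n(a_n)$ converges in distribution to $T=b_0+\sum_j\nu_j(N_j^2-1)$. Here the $N_j$ are independent standard normal, $\nu_j\ge0$ and $0<\sum_j\nu_j^2<\infty$. The law of $T$ does not depend on $K$ or $h$.*

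*(ii) $\pi_n(0;\tau_n)\to\alpha$.*

*(iii) If $\delta$ is bounded, orthogonal to $Z$ and not almost surely zero, then $\pi_n(r_n\delta;\tau_n)\to1$ for any bounded sequence $r_n$ with $nr_n^2\to\infty$.*

The reason is that averaging over directions removes the bandwidth. We have $0\le k_h^a(u)\le C/\|u\|$ for every $h$, and this bound is locally square integrable when $q\ge3$.

In particular, LP's variance satisfies

$$\frac{v_n^2}h=\frac2{n(n-1)}\sum_{i\ne j}\sigma^2(X_i)\sigma^2(X_j)\,k_h^{\mathbb I_B}(X_i-X_j)^2 ,$$

and the right-hand side tends in probability to a positive constant by Lemma A.3 and the law of large numbers. So $v_n^2\to0$, which contradicts LP's Lemma 3.2(ii). Moreover $nh^{1/2}I_n/v_n$ converges to a multiple of $T$, which has a positive third cumulant. The normal calibration in their Theorem 2.2 is therefore invalid for $q\ge3$.

The test is in fact of the integrated conditional moment type of Bierens (1982), for which Dominguez (2004) justified the wild bootstrap. Li, Chiu and Zhu (2019) obtained a related bandwidth-free statistic on purpose, by changing the law of the directions.

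We now turn to uniform power. Fix $s>0$ and $L>0$, and let $\|\cdot\|_D$ be the norm of $L^2(D,dx)$. The class of alternatives is

$$\mathcal F=\Big\{\delta:\ \|\delta\|_{H^s}^2:=(2\pi)^{-q}\!\int(1+\|\xi\|^2)^s|\widehat\delta(\xi)|^2d\xi\le L^2,\ \ \|\delta\|_\infty\le L,\ \ \mathbb E[Z\delta(X)]=0\Big\}.$$

The next result says how large a departure can be when the restricted criterion is small.

**Proposition 2.3** *Under Assumptions D(b,c) and K(a), let $\epsilon\to0$, and let $h\ge0$ satisfy $h\log(1/\epsilon)\to0$. Then*

$$\sup\{\|\delta\|_D:\ \delta\in\mathcal F,\ Q_h(\delta;\mathbb I_B)\le\epsilon^2\}\sim L\left(\frac{\chi}{\log(1/\epsilon)}\right)^s .$$

The proof also works for $q=2$. For uniform $f$ and $h=0$, this is the sharp modulus of stability on $\mathcal F$ of the Radon transform restricted to $B$. Our main result follows from it.

**Theorem 2.4** *Under Assumptions D and K, let $\rho_n$ be given by (1.1) and let $0<\eta<1$.*

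*(i) $\inf\{\pi_n(\delta;0):\ \delta\in\mathcal F,\ \|\delta\|_D\ge(1+\eta)\rho_n\}\to1$.*

*(ii) There are $\delta_n\in\mathcal F$ with $\|\delta_n\|_D\ge(1-\eta)\rho_n$ and $\pi_n(\delta_n;0)\to\alpha$. They satisfy $\|\delta_n\|_\infty\to0$ and, if $s>1$, $\|\nabla\delta_n\|_\infty\to0$.*

The threshold does not depend on the kernel, the bandwidth, the error variance or the shape of $f$. To reduce it by a factor $2^s$, one must square the sample size.

The last clause of Part (ii) shows that true information offers no protection. Suppose that $s>1$ and that the slope vector of $\theta_0$ is interior to one of the cones. For large $n$, the gradient of the regression $Z'\theta_0+\delta_n$ then lies in that cone at every point, and still the test has trivial power. Knowing the signs of the marginal effects does not tell us in which direction the misspecification oscillates.

### 2.4 Downweighting

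The loss disappears if the unwanted directions keep a small weight.

**Theorem 2.5** *Let Assumptions D and K hold, with weights (2.7).*

*(i) If $\tau_n\to0$, then*

$$\liminf_n\ \inf_{\delta\in\mathcal F}\{\pi_n(\delta;\tau_n)-\pi_n(\delta;0)\}\ge0 .$$

*(ii) Suppose that $n\tau_n\ge n^\gamma$ for some $\gamma>0$. Put $r_n=(n\tau_n)^{-s/(2s+q-1)}$ and let $h=O(r_n^{1/s})$. If $t_n/r_n\to\infty$, power tends to one uniformly over $\delta\in\mathcal F$ with $\|\delta\|_D\ge t_n$. If $t_n/r_n\to0$, there are $\delta_n\in\mathcal F$ with $\|\delta_n\|_D\ge t_n$ and $\pi_n(\delta_n;\tau_n)\to\alpha$.*

Take for instance $\tau_n=1/\log n$. The resulting test has the same asymptotic level as the restricted test and keeps all of its gains. With a bandwidth as in Part (ii), its power tends to one against the alternatives of Theorem 2.4(ii). In this sense the restricted test is asymptotically inadmissible.

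With $\tau_n=1$, Part (ii) gives the exact rate of the unrestricted test. This rate depends on $q$, so that test does not behave uniformly as if there were a single regressor.

## 3 Applications

### 3.1 Sign restrictions

Let $D=\prod_l[-R_l,R_l]$, and suppose that the first $p\ge2$ coefficients are restricted to share a sign. Then

$$d(\xi)=\min\Big\{\sum_{l\le p}R_l\xi_l^+,\ \sum_{l\le p}R_l\xi_l^-\Big\}.$$

For $J\subset\{1,\dots,p\}$, put $V_J=\sum_{l\in J}R_l^2$, and let $V=\sum_{l\le p}R_l^2$. Suppose that $d(\xi)>0$ and that $J$ indexes the positive coordinates of $\xi$ among the first $p$. The Cauchy–Schwarz inequality gives

$$\|\xi\|^2\ge d(\xi)^2\left\{\frac1{V_J}+\frac1{V-V_J}\right\},$$

and equality can be attained for every nonempty proper $J$. Hence

$$\chi=\frac\pi2\max_J\sqrt{\frac{V_J(V-V_J)}V}.$$

The worst departure splits the restricted regressors into two groups whose totals $V_J$ and $V-V_J$ are as close as possible, and gives the two groups opposite signs. The unrestricted regressors play no role. Equal ranges give (1.2).

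At the other extreme, suppose that only one sign pattern and its opposite are excluded. Then $d(\xi)=\min_lR_l|\xi_l|$ on these two orthants, so that $\chi=(\pi/2)(\sum_lR_l^{-2})^{-1/2}$. On the cube $[-R,R]^q$, discarding a fraction $2^{1-q}$ of the directions already gives $\chi=\pi R/(2\sqrt q)$.

LP's simulation design has four regressors uniform on $[-\sqrt3,\sqrt3]$, of which the first three are restricted. Here $\chi=\pi/\sqrt2$, and the threshold is

$$\rho_n=L\left(\frac{\pi\sqrt2}{\log n}\right)^s .$$

Their bandwidth is of order $n^{-2/9}$. For $s\ge3/4$, it gives the unrestricted test the rate $n^{-s/(2s+3)}$. The maximum in (2.1) is attained in the direction $(1,1,-2,0)$, whereas the indices of all their alternatives lie in $B$. These are first-order asymptotic statements, and we make no claim about their accuracy at $n=100$.

### 3.2 Rough designs

Because the test sees $\delta f$ and not $\delta$, irregularities of the design can move a hidden departure into view. Assumption D(c) therefore cannot be dropped from Theorem 2.4.

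**Proposition 3.1** *Let $s_0=\min(s,1/2)$ and $0<r<s_0$, and let $\beta_0\in B$ be interior to one of the cones. On $D$, let $f$ be proportional to*

$$1+b\sum_{j\ge1}2^{-jr}\cos(2^j\beta_0'x),\qquad0<b<2^r-1 .$$

*Under Assumptions D(a,b) and K, if $h=O(n^{-1/(2s_0+q-1)})$ and $t_n\,n^{(s_0-r)/(2s_0+q-1)}\to\infty$, then $\pi_n(\delta;0)\to1$ uniformly over $\delta\in\mathcal F$ with $\|\delta\|_D\ge t_n$.*

## Appendix

We translate $D$ so that $0$ is an interior point. Under D(c), $w\in C_c^\infty(\mathbb R^q)$ denotes a real function equal to $1/f$ on $D$.

We need Ehrenpreis-type cutoffs (see Hörmander, 1990, Section 1.3). Given $\eta>0$, let $\varphi_m$ be the law of the mean of $m$ independent vectors, uniform on a cube $[-b,b]^q\subset\eta D$. It is supported in $\eta D$, and $|\widehat\varphi_m(\xi)|\le\{m\sqrt q/(b\|\xi\|)\}^m$. Thus there is $M_\eta$ such that

$$|\widehat\varphi_m(\xi)|\le e^{-m}\qquad\text{for }\|\xi\|\ge M_\eta m. \tag{A.1}$$

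**Lemma A.1** *Let $c>\chi$. There is $M$ such that, for every $A$ and all large $\lambda$, the following holds. If $g$ is supported in $D$, $\int|g|\le1$ and*

$$\int_B\int_{|t|\le M\lambda}|\widehat g(t\beta)|^2\,dt\,d\beta\le e^{-2c\lambda},$$

*then $|\widehat g(\xi)|\le\lambda^{-A}$ for $\|\xi\|\le\lambda$.*

**Proof.** Choose $c'$ and $\eta$ with $(1+\eta)\chi<c'<c$. Put $m=\lceil c\lambda\rceil$ and $M=2+M_\eta(c+1)$.

Let $\xi\in\Gamma$ with $\|\xi\|\le(M-1)\lambda$. It belongs to one of the finitely many convex cones $\mathcal C$ that make up $\Gamma$, and the convex body $G=\xi+\{x\in\mathcal C:\|x\|\le1\}$ lies in $\mathcal C$. In polar coordinates,

$$\|\widehat g\|_{L^2(G)}\le(M\lambda)^{(q-1)/2}e^{-c\lambda}.$$

The Taylor polynomial $P$ of degree $m$ of $\widehat g$ at $\xi$ approximates $\widehat g$ on $G$ within $C^{m+1}/(m+1)!$, which is at most $e^{-m}$ for large $m$.

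Markov's inequality on a convex body (Wilhelmsen, 1974) gives $\sup_G\|\nabla P\|\le Cm^2\sup_G|P|$, where $C$ depends only on the shape of $G$. So $|P|$ exceeds half its maximum on a homothetic copy of $G$ of ratio $1/(Cm^2)$, and $\sup_G|P|\le Cm^q\|P\|_{L^2(G)}$. It follows that, for large $\lambda$,

$$|\widehat g(\xi)|\le e^{-c'\lambda}\qquad\text{for }\xi\in\Gamma,\ \|\xi\|\le(M-1)\lambda. \tag{A.2}$$

Suppose that the conclusion fails for some $A$ along a sequence $\lambda\to\infty$, at points $\xi_\lambda$ with $\|\xi_\lambda\|\le\lambda$. The function $\widehat g(\xi)\widehat\varphi_m(\xi-\xi_\lambda)$ is the transform of a measure on $(1+\eta)D$ with total variation at most one. Its modulus exceeds $\lambda^{-A}$ at $\xi_\lambda$. By (A.1) and (A.2), it is at most $e^{-c'\lambda}$ on all of $\Gamma$. So $c'$ is attainable for $(1+\eta)D$, a contradiction. ■

**Lemma A.2** *Assume D(c) and K(a), and let $0<c<\chi$. For all large $\lambda$, there is a real smooth $u_\lambda$ supported in $D$ such that $\mathbb E[Zu_\lambda(X)]=0$,*

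$$\|u_\lambda\|_D=1,\qquad\|u_\lambda\|_{H^s}\le\lambda^s,\qquad\|u_\lambda\|_\infty+\lambda^{-1}\|\nabla u_\lambda\|_\infty\le C,$$

*and $Q_h(u_\lambda;\mathbb I_B)\le e^{-2c\lambda}$ for all $h\ge0$.*

**Proof.** Choose a small $\eta>0$, a number $c_1$ attainable for $D_0=(1-2\eta)D$, and $\epsilon>0$, such that

$$c':=(c_1-\epsilon)(1-3\eta)>c\qquad\text{and}\qquad3M_\eta\epsilon\le\eta .$$

From the definition of attainability, fix a single measure $\mu$ on $D_0$ with total variation at most one, a number $\ell$ and a point $\xi_0$ with

$$\|\xi_0\|\le\ell,\qquad|\widehat\mu(\xi_0)|\ge e^{-\epsilon\ell},\qquad\sup_\Gamma|\widehat\mu|\le e^{-c_1\ell}.$$

Put $N=\lceil(1-3\eta)\lambda/\ell\rceil$, $\Lambda=N\ell$, $m=\lceil2\epsilon\Lambda\rceil$, and

$$F(\xi)=\widehat\mu(\xi/N)^N\,\widehat\varphi_m(\xi-N\xi_0).$$

By convexity, $F$ is the transform of a measure on $D_0+\eta D$. We have $|F(N\xi_0)|\ge e^{-\epsilon\Lambda}$, while $|F|\le e^{-2\epsilon\Lambda}$ at distance at least $M_\eta m$ from $N\xi_0$. So, for large $\lambda$, $|F|$ attains its maximum at a point $\zeta$ with

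$$\|\zeta\|\le(1+\eta)\Lambda\le(1-\eta)\lambda .$$

On $\Gamma$, $|F/F(\zeta)|\le e^{-c'\lambda}$.

Let $\psi$ be a fixed smooth probability density on $\eta D$. Then $F(\xi)\widehat\psi(\xi-\zeta)/F(\zeta)$ is the transform of a smooth function supported in $D$, and it equals one at $\zeta$. Either the real or the imaginary part $g$ of this function has $|\widehat g(\zeta)|\ge1/2$. For every $A$,

$$|\widehat g(\xi)|\le C_A\sum_\pm(1+\|\xi\pm\zeta\|)^{-A}, \tag{A.3}$$

and on $\Gamma=-\Gamma$ the same bound holds with an extra factor $e^{-c'\lambda}$. Hence

$$\sup_{\beta\in B}\int|\widehat g(t\beta)|^2dt\le Ce^{-2c'\lambda}. \tag{A.4}$$

The function $t\mapsto\widehat g(t\beta)$ is the transform of the marginal of $g$ along $\beta$, which is supported in a fixed interval. By (A.4) and Parseval's formula, $\int g$ and $\int g(x)\,x'\beta\,dx$ are $O(e^{-c'\lambda})$ for $\beta\in B$. Since $B$ spans $\mathbb R^q$, all moments of $g$ of order at most one are $O(e^{-c'\lambda})$. We cancel them by subtracting a combination of $q+1$ fixed functions in $C_c^\infty(D)$, with coefficients $O(e^{-c'\lambda})$. This preserves (A.3) and (A.4), and leaves $|\widehat g(\zeta)|\ge1/3$.

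Set $u_\lambda=wg/\|wg\|_D$. The denominator is bounded below, because $\int|g|\ge1/3$. As $u_\lambda f$ is a multiple of $g$, orthogonality holds, and the bound on $Q_h$ follows from (A.4) and $\widehat K\le1$. Convolution with $\widehat w$ preserves the form of (A.3), so $\widehat u_\lambda$ satisfies (A.3) too. This gives the two supremum bounds and

$$\|u_\lambda\|_{H^s}^2\le\{1+(1-\eta/2)^2\lambda^2\}^s+o(1)\le\lambda^{2s}.\qquad■$$

**Proof of Proposition 2.3.** For the lower bound, take $c<\chi$, $\lambda=\log(1/\epsilon)/c$ and $\delta=L\lambda^{-s}u_\lambda$. For small $\epsilon$, this function satisfies the constraints, and $\|\delta\|_D=L\lambda^{-s}$. Let $c\uparrow\chi$.

For the upper bound, take $c>\chi$, $\eta\in(0,1)$ and $\lambda=\log(1/\epsilon)/(c+\eta)$. Since $h\lambda\to0$, we have $\widehat K(ht)\ge1/2$ for $|t|\le M\lambda$. Lemma A.1 thus applies to $\delta f/L$. It gives $\widehat{\delta f}=O(\lambda^{-A})$ on $\|\xi\|\le\lambda$, for every $A$ and uniformly in $\delta$.

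Now $\delta\mathbb I_D=w\,\delta f$, the function $\widehat w$ decreases rapidly, and $|\widehat{\delta f}|\le L$ everywhere. So the transform of $\delta\mathbb I_D$ is $O(\lambda^{-A})$ on $\|\xi\|\le(1-\eta)\lambda$. Splitting Parseval's formula for $\int\delta\cdot\delta\mathbb I_D$ at this frequency, we get

$$\|\delta\|_D^2\le L\{(1-\eta)\lambda\}^{-s}\|\delta\|_D+O(\lambda^{q/2-A}).$$

Hence $\|\delta\|_D\le L\{(1-\eta)\lambda\}^{-s}+o(\lambda^{-s})$. Let $c\downarrow\chi$ and $\eta\downarrow0$. ■

Let $P$ now be the law of $X$. We write $\|\cdot\|_P$ for the norms of both $L^2(P)$ and $L^2(P\otimes P)$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P)$. We identify $k_h^a$ with the kernel $k_h^a(x_1-x_2)$, and set $k_0^a(u)=\|u\|^{-1}\int_{\mathbb S^q\cap u^\perp}a$.

**Lemma A.3** *Under D(b) and K(a), for bounded $a$, we have $\|k_h^a\|_P\le C\|a\|_{L^2(\mathbb S^q)}$ for all $h\ge0$, and $\|k_h^a-k_0^a\|_P\to0$ as $h\to0$.*

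**Proof.** For a unit vector $\gamma$, the image of $d\beta$ under $\beta\mapsto\gamma'\beta$ has density $c_q(1-t^2)^{(q-3)/2}\le c_q$. So $k_h^1(u)\le c_q/\|u\|$.

By the Cauchy–Schwarz inequality, $(k_h^a)^2\le k_h^1\,k_h^{a^2}$. By Fubini's theorem, $\int k_h^{a^2}(r\gamma)\,d\gamma\le(c_q/r)\int a^2$. Both facts also hold for $h=0$. Since $X_1-X_2$ is bounded and has a bounded density,

$$\|k_h^a\|_P^2\le C\int a^2\int_0^Cr^{q-3}dr\le C\int a^2 .$$

For continuous $a$, $k_h^a(u)\to k_0^a(u)$ at each $u\ne0$, with domination by $C/\|u\|$. The general case follows because continuous functions are dense in $L^2(\mathbb S^q)$. ■

For the weights (2.7), the kernels $k_n=k_h^{a_n}$ therefore converge in $L^2(P\otimes P)$ to a limit $k_\infty$. Let $\mathcal K_n$ and $\mathcal K$ be the associated Hilbert–Schmidt operators on $L^2(P)$. By (2.6), they are nonnegative and $\langle\delta,\mathcal K\delta\rangle\ge Q_0(\delta;\mathbb I_B)$. The latter quantity is positive unless $\delta(X)=0$ almost surely, because $\widehat{\delta f}$ is entire.

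Let $(\ell_j,\phi_j)$ be the eigenpairs of $\mathcal K$, and $\Pi$ the projection on the orthogonal complement of the affine functions. Let $\mathbb W$ be an isonormal Gaussian process on $L^2(P)$. Define

$$T=\sum_j\ell_j\{\mathbb W(\sigma\Pi\phi_j)^2-\|\sigma\phi_j\|_P^2\}.$$

The means of the terms are summable, since $\sum_j\ell_j^2<\infty$ and $\sum_j\|\phi_j-\Pi\phi_j\|_P^2\le q+1$. The centered series converges in $L^2$ to $\sum_j\nu_j(N_j^2-1)$, where $\nu_1\ge\nu_2\ge\dots\ge0$ are the eigenvalues of the nonzero operator $\sigma\Pi\mathcal K\Pi\sigma$.

Thus $T$ is the sum of $\nu_1N_1^2$ and an independent variable. Its law is continuous and has a unique $(1-\alpha)$-quantile $c_\alpha$. Conditioning in the same way shows that $T+\mathbb W(\phi)$ has a continuous law for every $\phi\in L^2(P)$.

**Lemma A.4** *Assume D(a,b) and K. Let the departures $\delta_n$ be uniformly bounded and orthogonal to $Z$. Write $T_n=T_n(a_n)$ and $Q_n=Q_h(\delta_n;a_n)$.*

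*(i) For any weights $a_n$ with values in $[0,1]$, $T_n=nQ_n+O_{\mathbb P}(1+\sqrt{nQ_n})$ and $\widehat c_n=O_{\mathbb P}(1)$.*

*Suppose further that the weights are (2.7) and that $\|\delta_n\|_P\to0$.*

*(ii) $\widehat c_n\to c_\alpha$ in probability.*

*(iii) If $nQ_n\to0$, then $T_n\to T$ in distribution. If $nQ_n$ is bounded, every subsequence has a further subsequence along which $T_n$ converges to a continuous law.*

**Proof.** For a symmetric kernel $k$, put

$$S_n(V,W)=\frac1{n-1}\sum_{i\ne j}V_iW_j\,k(X_i,X_j).$$

Let $U=\varepsilon+\delta_n(X)$ and $\Delta=\widehat\theta-\theta_0$. Orthogonality gives $\Delta=O_{\mathbb P}(n^{-1/2})$. With $Z^l$ denoting the components of $Z$, the statistic built on $k$ is

$$S_n(U,U)-2\sum_l\Delta_lS_n(U,Z^l)+\sum_{l,m}\Delta_l\Delta_mS_n(Z^l,Z^m). \tag{A.5}$$

Suppose that $\mathbb E(V^2\mid X)$ and $\mathbb E(W^2\mid X)$ are bounded, and write $\bar V=\mathbb E(V\mid X)$. If $\mathcal K_k$ is the operator with kernel $k$, Hoeffding's decomposition gives

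$$\mathbb ES_n(V,W)=n\langle\bar V,\mathcal K_k\bar W\rangle,\qquad\operatorname{Var}S_n(V,W)\le C\{n\|\mathcal K_k\bar V\|_P^2+n\|\mathcal K_k\bar W\|_P^2+\|k\|_P^2\}. \tag{A.6}$$

In particular, $S_n(Z^l,Z^m)=O_{\mathbb P}(n\|k\|_P)$.

(i) Take $k=k_n$. Since $\mathcal K_n$ is nonnegative with bounded norm, $\|\mathcal K_n\delta_n\|_P^2\le CQ_n$. Then (A.6) gives

$$S_n(U,U)=nQ_n+O_{\mathbb P}(1+\sqrt{nQ_n}),\qquad S_n(U,Z^l)=O_{\mathbb P}(n\sqrt{Q_n}+\sqrt n).$$

Substitution in (A.5) proves the first claim.

The bootstrap statistic has the form (A.5), with $U_i$ replaced by $\omega_i\widehat U_i$ and $\Delta$ by some $\Delta^*=O_{\mathbb P}(n^{-1/2})$. Write $k_{ij}=k(X_i,X_j)$. Conditionally on the data, the second moments of $S_n(\omega\widehat U,\omega\widehat U)$ and $S_n(\omega\widehat U,Z^l)$ are at most

$$\frac C{n^2}\sum_{i\ne j}\widehat U_i^2\widehat U_j^2k_{ij}^2\qquad\text{and}\qquad\frac Cn\sum_{i\ne j}\widehat U_i^2k_{ij}^2 .$$

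On the event $\|\Delta\|\le1$, we have $\widehat U_i^2\le C(1+\varepsilon_i^2)$. These bounds are therefore $O_{\mathbb P}(\|k\|_P^2)$ and $O_{\mathbb P}(n\|k\|_P^2)$. So the bootstrap statistic is $O_{\mathbb P}(\|k\|_P)$, uniformly in $k$, and $\widehat c_n=O_{\mathbb P}(1)$.

(ii) Let $k^J=\sum_{j\le J}\ell_j\phi_j\otimes\phi_j$. The bootstrap statistic built on $k^J$ equals

$$\frac n{n-1}\sum_{j\le J}\ell_j\Big[\Big\{n^{-1/2}\sum_i\widehat U_i^*\phi_j(X_i)\Big\}^2-n^{-1}\sum_i\widehat U_i^{*2}\phi_j^2(X_i)\Big]. \tag{A.7}$$

The term in braces is $n^{-1/2}\sum_i\omega_i\widehat U_i\,\Pi\phi_j(X_i)+o_{\mathbb P}(1)$.

For $\phi\in L^2(P)$, we have $\mathbb E[\delta_n^2\phi^2]\to0$, and hence $n^{-1}\sum_i(\widehat U_i-\varepsilon_i)^2\phi^2(X_i)\to0$ in probability. It follows that, in probability,

$$n^{-1}\sum_i\widehat U_i^2\phi^2(X_i)\to\|\sigma\phi\|_P^2\qquad\text{and}\qquad n^{-1}\max_i\widehat U_i^2\phi^2(X_i)\to0 .$$

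By the Lindeberg theorem and Chebyshev's inequality, applied conditionally on the data, the conditional law of (A.7) converges in probability to that of the $J$-th partial sum of $T$.

The statistic is linear in $k$, so the error made by replacing $k_n$ by $k^J$ is $O_{\mathbb P}(\|k_n-k^J\|_P)$. Letting $n\to\infty$ and then $J\to\infty$ shows that the conditional law of $T_n^*$ converges in probability to that of $T$. Uniqueness of $c_\alpha$ gives the claim.

(iii) Let $T_n^0$ and $\Delta^0$ be computed from the same $(\varepsilon_i,X_i)$ with $\delta=0$. By (A.5) and (A.6), the null statistic built on $k$ is $O_{\mathbb P}(\|k\|_P)$. The argument of Part (ii), with the ordinary central limit theorem, then gives, for every $\phi\in L^2(P)$,

$$\Big(T_n^0,\ n^{-1/2}\sum_i\varepsilon_i\phi(X_i)\Big)\to\big(T,\ \mathbb W(\sigma\phi)\big)\quad\text{in distribution.} \tag{A.8}$$

If $nQ_n$ is bounded, so is $\|\sqrt n\,\mathcal K_n^{1/2}\delta_n\|_P$. Moreover $\mathcal K_n^{1/2}$ converges in operator norm to a compact operator. Along a subsequence, therefore, $nQ_n\to b$ and $m_n:=\sqrt n\,\mathcal K_n\delta_n\to m$ in $L^2(P)$. If $nQ_n\to0$, this holds along the whole sequence with $b=0$ and $m=0$.

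By Hoeffding's decomposition,

$$S_n(U,U)-S_n(\varepsilon,\varepsilon)=nQ_n+2n^{-1/2}\sum_i\varepsilon_im_n(X_i)+\mathcal R_n,$$

where $\mathbb E\mathcal R_n^2\le C\,\mathbb E[\delta_n^2m_n^2]+C\,\mathbb E[\delta_n^2(X_1)k_n^2(X_1-X_2)]$. This bound tends to zero, because $m_n$ and $k_n$ converge in $L^2$ while $\delta_n$ is bounded and tends to zero in probability.

Similarly, $S_n(\delta_n,Z^l)$ has mean $\sqrt n\langle m_n,Z^l\rangle$ and variance at most $C\{1+n\mathbb E[\delta_n^2(\mathcal K_nZ^l)^2]\}=o(n)$. Also $\Delta-\Delta^0=o_{\mathbb P}(n^{-1/2})$. Substituting in (A.5) and expanding $\Delta^0$, we obtain

$$T_n=T_n^0+b+2n^{-1/2}\sum_i\varepsilon_i\,\Pi m(X_i)+o_{\mathbb P}(1).$$

By (A.8), the limit is $T+b+2\mathbb W(\sigma\Pi m)$, whose law is continuous. ■

Part (i) of Lemma A.4 shows that power tends to one along any sequence with $nQ_n\to\infty$. Parts (ii) and (iii) show that it tends to $\alpha$ when $\|\delta_n\|_P\to0$ and $nQ_n\to0$. Since the lemma covers arbitrary sequences, uniform statements follow from sequential ones.

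**Proof of Theorem 2.2.** Parts (i) and (ii) are the case $\delta_n=0$ of Lemma A.4. For Part (iii), $nQ_n=nr_n^2\{\langle\delta,\mathcal K\delta\rangle+o(1)\}\to\infty$. ■

**Proof of Theorem 2.4.** (i) Choose $b<1$ with $b^{-s}<1+\eta$. Proposition 2.3 with $\epsilon=n^{-b/2}$ shows that, for large $n$, every $\delta\in\mathcal F$ with $\|\delta\|_D\ge(1+\eta)\rho_n$ has $Q_h(\delta;\mathbb I_B)>n^{-b}$. Hence $nQ_n\to\infty$.

(ii) Choose $c<\chi$ and $b>1$ with $\{c/(b\chi)\}^s>1-\eta$. Let $\lambda=b\log n/(2c)$ and $\delta_n=L\lambda^{-s}u_\lambda$. By Lemma A.2, for large $n$, $\delta_n\in\mathcal F$ and $\|\delta_n\|_D\ge(1-\eta)\rho_n$. Moreover

$$\|\delta_n\|_\infty=O(\lambda^{-s}),\qquad\|\nabla\delta_n\|_\infty=O(\lambda^{1-s}),\qquad nQ_n=O(n^{1-b})\to0 .$$

Lemma A.4 gives the result. ■

**Proof of Theorem 2.5.** (i) Take any sequence $\delta_n\in\mathcal F$. Passing to a subsequence, we may assume that $nQ_h(\delta_n;\mathbb I_B)$ either diverges or is bounded. In the first case $nQ_h(\delta_n;a_n)$ diverges too, and both powers tend to one.

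In the second case, $\|\delta_n\|_D\to0$ by Proposition 2.3. Both tests have the same limiting kernel, so both critical values tend to $c_\alpha$. Lemma A.4(i) bounds $T_n(\mathbb I_{\mathbb S^q\setminus B})$ from below in probability, so

$$T_n(a_n)=T_n(\mathbb I_B)+\tau_nT_n(\mathbb I_{\mathbb S^q\setminus B})\ge T_n(\mathbb I_B)-o_{\mathbb P}(1).$$

Along a further subsequence, $T_n(\mathbb I_B)$ has a continuous limit law. The probability that only the restricted test rejects therefore tends to zero.

(ii) In polar coordinates,

$$Q_h(\delta;1)=\frac1\pi\int|\widehat{\delta f}(\xi)|^2\,\|\xi\|^{1-q}\,\widehat K(h\|\xi\|)\,d\xi. \tag{A.9}$$

A convex body has a linear extension operator that is bounded on all Sobolev spaces of nonnegative integer order (Stein, 1970, Chapter VI). By interpolation, each $\delta\in\mathcal F$ agrees on $D$ with some $\tilde\delta$ satisfying $\|\tilde\delta\|_{L^2}\le C\|\delta\|_D$ and $\|\tilde\delta\|_{H^s}\le C$.

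Let $\lambda=br_n^{-1/s}$, with $b$ so small that $\widehat K(ht)\ge1/2$ for $|t|\le\lambda$. We have $\|\delta\|_D^2\le C\int\tilde\delta\cdot\delta f$. Splitting Parseval's formula for this integral at frequency $\lambda$ and using (A.9), we get

$$\|\delta\|_D\le C\{\lambda^{-s}+\lambda^{(q-1)/2}Q_h(\delta;1)^{1/2}\}.$$

If $\|\delta\|_D\ge t_n$ and $t_n/r_n\to\infty$, it follows that $nQ_n\ge n\tau_nQ_h(\delta;1)\ge C^{-1}(t_n/r_n)^2\to\infty$.

For the converse, fix a unit vector $\gamma\notin\Gamma$ and a real nonzero $\psi\in C_c^\infty(D)$. Let

$$g=\lambda^{-2}(\gamma'\nabla)^2\{\psi(x)\cos(\lambda\gamma'x)\}.$$

This function is orthogonal to affine functions, satisfies (A.3) with $\zeta=\lambda\gamma$, and has $\|g\|_D$ bounded below for large $\lambda$. For a small fixed $b>0$, the function $\delta_n=b\lambda^{-s}wg$ belongs to $\mathcal F$ and has $\|\delta_n\|_D\ge\lambda^{-s}/C_0$, for some constant $C_0$.

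Choose $\lambda=(C_0t_n)^{-1/s}$. Since $t_n/r_n\to0$, $\lambda$ grows at least like a power of $n$. By (A.3) and (A.9), $Q_h(\delta_n;1)\le C\lambda^{-2s+1-q}$. Since $\Gamma$ is closed and $\gamma\notin\Gamma$, $Q_h(\delta_n;\mathbb I_B)=O(\lambda^{-A})$ for every $A$. Hence

$$nQ_n\le C(t_n/r_n)^{(2s+q-1)/s}+o(1)\to0,$$

and power tends to $\alpha$. ■

**Proof of Proposition 3.1.** Let $\delta\in\mathcal F$ and $u=\delta\mathbb I_D$. The symmetric difference of $D$ and $D-y$ has volume $O(\|y\|)$, and $\delta$ is bounded in both $H^s$ and $L^\infty$. So $\|u(\cdot+y)-u\|_{L^2}\le C\|y\|^{s_0}$ for $\|y\|\le1$. Squaring and averaging over $\|y\|\le1/\lambda$ gives, for $\lambda\ge1$,

$$\int_{\|\xi\|\ge\lambda}|\widehat u|^2\le C\lambda^{-2s_0}. \tag{A.10}$$

Up to a constant factor,

$$\widehat{\delta f}=\widehat u+\frac b2\sum_{i\ge1}2^{-ir}\{\widehat u(\cdot-2^i\beta_0)+\widehat u(\cdot+2^i\beta_0)\}.$$

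Let $G_j$ be the ball with center $2^j\beta_0$ and radius $\eta2^j$, where $\eta\le1/4$ is small enough that $G_j\subset\Gamma$. All the other centers, including the origin, lie at distance at least $2^{j-2}$ from $G_j$. By (A.10),

$$\|\widehat{\delta f}\|_{L^2(G_j)}\ge C^{-1}2^{-jr}\|\delta\|_D-C2^{-js_0}.$$

Choose $2^j$ of exact order $n^{1/(2s_0+q-1)}$, with a constant small enough that $\widehat K(ht)\ge1/2$ for $|t|\le2^{j+1}$. The left-hand side is then at most $C2^{j(q-1)/2}Q_h(\delta;\mathbb I_B)^{1/2}$. If $\|\delta\|_D\ge t_n$, we conclude that $nQ_n\ge C^{-1}\{t_n2^{j(s_0-r)}\}^2\to\infty$. Lemma A.4(i), which does not use D(c), completes the proof. ■
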